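# Formation Under Communication Constraints: A Short Proof of the Integrated Design Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Cong, Zhou, Cheng, and Wang combined an estimation-based controller with a transmit power rule to keep second-order agents in formation over capacity-limited links. We give a short, self-contained proof of their integrated design theorem. It assumes bounded noise and a fixed, connected, undirected control topology, and it covers every transmission time and their entire gain region. The key is to write the characteristic polynomial as a product of two quadratics minus a positive multiple of $z^2$. The signs of two imaginary parts then replace the Jury criterion. The power rule contains a margin that must be large enough, a requirement that the original statement leaves implicit. We characterize the margins that preserve the control links, prove that a finite one exists for each initial state, and show by example that an arbitrary one does not suffice. As a by-product, the gain conditions need to be checked only at the largest Laplacian eigenvalue.

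## I. Introduction

### A. Motivation and Related Work

When a multi-agent system (MAS) communicates by radio, motion and communication constrain each other. Distances determine which messages can be decoded, and the decoded messages determine the motion. Chen et al. [1] modeled this loop through guaranteed communication regions. Their analysis culminates in an integrated design theorem [1, Theorem 4], which joins a formation stability result [1, Theorem 2] to a topology preservation result [1, Theorem 3]. This article reproves all three.

The only earlier proof that we know is in [1, Appendices E and F]. It computes a lifted transition matrix, evaluates a block determinant, builds a Jury table for the resulting quartic, and passes through input-to-state stability. It then treats the links by expanding position ranges as Minkowski sums.

The central task is to locate the zeros of the quartic. The relevant classical methods fall into two groups:

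- **Tables and determinants:** The Jury criterion [2] produces inequalities in the coefficients, and is applied to delayed MASs in [1], [3]. Reduced inequalities for quartics are also known; see [4, Corollary 2.1], where they are credited to Mansour. Our inequality $\gamma>0$ is the last of those inequalities in other variables.
- **Symmetric and antisymmetric parts:** Schüssler [5] and Bistritz [6] study a polynomial through its sum and difference with its reversal. One of our two quadratics comes from that difference, and comparing imaginary parts is a standard device in this circle of ideas.

The proof below invokes none of these criteria and no lemma of [1].

### B. Our Contributions

From [1] we retain the model, the design, and two standard reductions: diagonalizing the Laplacian and sampling once per transmission. The contributions are the following.

- A change of variable turns each formation mode into a two-line recursion. Only the mean and variance of equally spaced points are needed, so the lifted matrix and its block determinant are never computed.
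- One identity shows that this recursion is stable on the whole gain region of [1]. The same variables reduce the $3(N-1)$ gain inequalities to two.
- One induction gives the exact condition on the power margin under which all control links survive. For a connected topology and admissible gains, a finite margin depending on the initial state meets this condition.

### C. Article Organization

Section II recalls the model and states the problem. Section III analyzes the closed-loop dynamics. Section IV establishes the integrated design and gives two examples, and Section V concludes. Appendices A–D contain the main proof. Appendix E proves the by-product on gains.

### D. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\mathcal B[c,r]$ for the closed ball with center $c$ and radius $r$. Given an integer $\tau\ge1$, *block* $m\ge0$ consists of the steps $m\tau,\dots,(m+1)\tau-1$, and $m^-=\max\{m-1,0\}$. Constants in $O(\cdot)$ depend only on the control topology and on the parameters $n,h,\tau,\alpha,\beta$ below.

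## II. System Model and Problem Description

### A. System Model

The model is that of [1]. There are $N\ge2$ agents in $\mathbb R^n$, with sampling period $h>0$ and dynamics

$$
\begin{aligned}
p_{i,k+1}&=p_{i,k}+hv_{i,k}+\tfrac{h^2}{2}u_{i,k}+w^p_{i,k},\\
v_{i,k+1}&=v_{i,k}+hu_{i,k}+w^v_{i,k}.
\end{aligned}\tag{1}
$$

The noises are arbitrary subject to $\|w^p_{i,k}\|\le r_{w_p}(i)$ and $\|w^v_{i,k}\|\le r_{w_v}(i)$. Let $r_w$ be the largest of these radii. The desired pattern is given by offsets $\Delta_i$, and we put $x_{i,k}=(p_{i,k}-\Delta_i,\,v_{i,k})$. Every agent knows all initial states.

The control topology $\mathcal G_c$ is a fixed undirected graph with neighbor sets $\mathcal N_i$ and Laplacian eigenvalues $0=\lambda_1\le\dots\le\lambda_N$. Let

$$
A=\begin{bmatrix}1&h\\0&1\end{bmatrix}\otimes I_n,\qquad K=[\alpha\ \ \beta]\otimes I_n,\qquad \alpha,\beta>0.
$$

For $k$ in block $m$, the controller is

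$$
u_{i,k}=KF_{i,k},\qquad F_{i,k}=\sum_{j\in\mathcal N_i}(\hat x_{j,k}-\hat x_{i,k}),\qquad \hat x_{j,k}=A^{k-m^-\tau}x_{j,m^-\tau}.\tag{2}
$$

During block $m$, agent $i$ broadcasts $(x_{i,m\tau},F_{i,m\tau})$ at data rate $\mu$. The transmission takes time $T=\tau h$, so the message becomes usable in block $m+1$. At transmit power $P$ and distance $D$, the rate is below the Shannon capacity exactly when

$$
P>\chi D^\psi,\qquad \chi=\frac{(2^{\mu/B_w}-1)W}{g_{d_0}d_0^\psi}.
$$

Here $B_w$, $W$, $g_{d_0}$, and $\psi$ are positive constants: the bandwidth, the noise power, the gain at reference distance $d_0$, and the path loss exponent.

For given inputs, $\sigma$ steps of noise starting at step $k_0$ displace agent $i$ by $\sum_{l=0}^{\sigma-1}\big(w^p_{i,k_0+l}+(\sigma-1-l)h\,w^v_{i,k_0+l}\big)$. This displacement ranges over $\mathcal B[0,r_i(\sigma)]$, where

$$
r_i(\sigma)=\sigma r_{w_p}(i)+\tfrac12\sigma(\sigma-1)h\,r_{w_v}(i).\tag{3}
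$$

For $k$ in block $m$, let $c_{i,k}$ be the position obtained by running (1) without noise from step $m\tau$, using the true inputs.

**Definition 1 (Link).** The link from $i$ to $j$ *holds* in block $m$ if the power of agent $i$ exceeds $\chi\|p-p_{j,k}\|^\psi$ for every $k$ in the block and every $p\in\mathcal B[c_{i,k},r_i(k-m\tau)]$.

In the language of [1], agent $j$ stays in the guaranteed communication region of agent $i$. The ball contains $p_{i,k}$, so the message is then delivered.

To choose its power, agent $i$ predicts the position of each neighbor $j$. It runs (1) without noise from step $m^-\tau$, using the inputs

$$
\bar u_{j,l}=KA^{l-m^-\tau}F_{j,m^-\tau},\qquad l\ge m^-\tau,
$$

and obtains $\bar c_{j,k}$. Its power throughout block $m$ is $\bar P_{i,m}+\epsilon$, where $\epsilon\ge0$ is a constant margin and

$$
\bar P_{i,m}=\chi\max_{j,k}\Big(\|c_{i,k}-\bar c_{j,k}\|+r_i(k-m\tau)+r_j(k-m^-\tau)\Big)^\psi.\tag{4}
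$$

Here and below, $\max_{j,k}$ runs over $j\in\mathcal N_i$ and $k$ in block $m$.

The predicted inputs may differ from the true ones. Let $\tilde c_{j,k}$ and $\tilde P_{i,m}$ denote the same quantities computed with the true inputs of $j$. The margin is introduced in [1, Appendix F] to compensate for the deviation $\tilde P_{i,m}-\bar P_{i,m}$.

### B. Problem Description

**Definition 2 (Bounded Formation Stability).** The MAS achieves bounded formation stability if there are finite $\delta_p,\delta_v$ such that, for all $i,j$,

$$
\limsup_{k\to\infty}\|p_{i,k}-p_{j,k}-(\Delta_i-\Delta_j)\|\le\delta_p,\qquad \limsup_{k\to\infty}\|v_{i,k}-v_{j,k}\|\le\delta_v.
$$

For $\lambda>0$, set

$$
a=\lambda\alpha T^2,\qquad b=\lambda\beta T+a\Big(1-\frac1{2\tau}\Big),\qquad \kappa=\frac{\tau^2-1}{12\tau^2},\qquad d=\kappa a^2.
$$

Thus $a,b>0$ and $d\ge0$. In these variables, the coefficients $(\bar a_0,\dots,\bar a_4)$ of [1, Theorem 2] are $(d,\,-b,\,1+a+b,\,-2,\,1)$, and its gain region reads as follows.

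**Definition 3 (Gain Region).** For connected $\mathcal G_c$, the set $\mathcal K$ consists of the positive gains $(\alpha,\beta)$ for which the following quantities are positive at each of $\lambda_2,\dots,\lambda_N$:

$$
\begin{aligned}
\varphi_1&=1-d,\qquad \varphi_2=|1-d^2|-|b-2d|,\\
\varphi_3&=\big|(1-d^2)^2-(b-2d)^2\big|-\big|(1+a+b)(1+d)(1-d)^2-(2-bd)(b-2d)\big|.
\end{aligned}
$$

**Problem 1 (Integrated Design).** Given a connected $\mathcal G_c$ and any $(\alpha,\beta)\in\mathcal K$, determine which margins preserve the links of $\mathcal G_c$, and show that they yield bounded formation stability.

## III. Analysis of Closed-Loop Dynamics

The *loss-free trajectory* is the solution of (1)–(2) with all messages delivered. It is determined by the initial states and the noises, and does not involve the transmit powers. This section studies that trajectory.

### A. Analysis of Formation Modes

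Let $q$ be a unit eigenvector of the Laplacian with eigenvalue $\lambda>0$. Its *mode* is $(p_k,v_k)=\sum_iq_ix_{i,k}$. We sample the mode once per block and extrapolate its position by half a block:

$$
\eta_m=Tv_{m\tau},\qquad \zeta_m=p_{m\tau}+\tfrac12\eta_m.
$$

**Proposition 1 (Mode Recursion).** For $m\ge1$,

$$
\begin{aligned}
\eta_{m+1}&=\eta_m-a\zeta_{m-1}-b\eta_{m-1}+O(r_w),\\
\zeta_{m+1}&=\zeta_m+\eta_{m+1}+\kappa a\,\eta_{m-1}+O(r_w).
\end{aligned}\tag{5}
$$

*Proof:* See Appendix A.

### B. Property of Characteristic Polynomial

As Appendix C shows, the stability of (5) is governed by

$$
f(z)=(z^2-z)(z^2-z+b)+az^2+d.\tag{6}
$$

When $d<1$, define

$$
y=\frac{b-2d}{1-d},\qquad \gamma=(y-d)(1-y)-a.
$$

**Proposition 2 (Location of Zeros).** If $\varphi_1,\varphi_2,\varphi_3>0$, then $d<1$ and $\gamma>0$. Whenever $d<1$ and $\gamma>0$, we have

$$
f(z)=(z^2-yz+d)\big(z^2-(2-y)z+1\big)-\gamma z^2,\tag{7}
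$$

and all zeros of $f$ lie in the open unit disk.

*Proof:* See Appendix B.

**Remark 1.** The second quadratic in (7) is found from the antisymmetric part of $f$, in the spirit of [5], [6]:

$$
f(z)-z^4f(1/z)=(1-d)(z^2-1)\big(z^2-(2-y)z+1\big).
$$

The next consequence is not needed for the main theorem.

**Corollary 1 (Closed Form of Gain Region).** For connected $\mathcal G_c$, positive gains $(\alpha,\beta)$ belong to $\mathcal K$ if and only if $d<1$ and $(y-d)(1-y)>a$ at $\lambda=\lambda_N$.

*Proof:* See Appendix E.

## IV. Integrated Design of Formation Control and Power Control

### A. Formation Control

Let $E_0=\max_{i,j}\|x_{i,0}-x_{j,0}\|$.

**Theorem 1 (Bounded Formation Stability).** Let $\mathcal G_c$ be connected and $(\alpha,\beta)\in\mathcal K$. There are $C>0$ and $\rho\in(0,1)$, independent of the initial states and the noises, such that the loss-free trajectory satisfies

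$$
\|x_{i,k}-x_{j,k}\|\le C(\rho^kE_0+r_w)\qquad\text{for all } i,j,k.\tag{8}
$$

*Proof:* See Appendix C.

This gives [1, Theorem 2], in which the links are assumed to be available at all times.

### B. Integrated Design

Fix the initial states, and evaluate the following quantities on the loss-free trajectory:

$$
P^{\rm req}_{i,m}=\chi\max_{j,k}\big(\|c_{i,k}-p_{j,k}\|+r_i(k-m\tau)\big)^\psi,\qquad
\epsilon_0=\sup\,(\tilde P_{i,m}-\bar P_{i,m}).
$$

The supremum runs over all agents, blocks, and admissible noise sequences. Thus $\epsilon_0$ is the worst case of the deviation that the margin is meant to compensate.

**Theorem 2 (Preservation of Control Topology).** Suppose that the agents use the controller (2) and the powers $\bar P_{i,m}+\epsilon$ on a connected $\mathcal G_c$.

(i) For any gains and any admissible noise sequence, all links of $\mathcal G_c$ hold in every block if and only if

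$$
\epsilon>P^{\rm req}_{i,m}-\bar P_{i,m}\qquad\text{for all } i,m.\tag{9}
$$

(ii) If $\epsilon>\epsilon_0$, then (9) holds for every admissible noise sequence.

(iii) If $(\alpha,\beta)\in\mathcal K$, then $\epsilon_0<\infty$.

*Proof:* See Appendix D.

**Theorem 3 (Integrated Design).** Let $\mathcal G_c$ be connected and $(\alpha,\beta)\in\mathcal K$. Let the agents use the controller (2) and the powers $\bar P_{i,m}+\epsilon$, where $\epsilon$ exceeds the finite number $\epsilon_0$ or, more generally, satisfies (9). Then all links of $\mathcal G_c$ are preserved, and the MAS achieves bounded formation stability with $\delta_p=\delta_v=Cr_w$.

*Proof:* By Theorem 2, $\epsilon_0$ is finite and every message along $\mathcal G_c$ is delivered. The actual trajectory is therefore the loss-free one. Let $k\to\infty$ in (8). ∎

**Remark 2.** The statement of [1, Theorem 3] describes $\epsilon$ only as a bounded nonnegative constant. The last line of its proof bounds $\epsilon$ above by the power deviation, whereas compensation requires a bound from below. Example 2 shows that the statement is false if $\epsilon$ is read as arbitrary. By Theorem 2(i), Theorem 3 covers every margin for which the control links are in fact preserved. For $\tau=1$, the predicted inputs used in (4) are exact, so $\epsilon_0=0$ and every positive margin works.

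**Remark 3.** The data rate limits of [1, Theorem 1] are a separate result, and we claim no simplification of their short proof. For position balls of radii $r,r'$ whose centers differ by $\Delta_i-\Delta_j$, the largest formation error is $r+r'$ and the largest distance is $\|\Delta_i-\Delta_j\|+r+r'$. Comparing these with $\delta_p$ and with the communication radius gives the two conditions stated there.

### C. Numerical Examples

**Example 1 (Checking a Gain).** The six-agent ring in [1] has $\lambda_N=4$, $h=0.05$, $\tau=2$, and $(\alpha,\beta)=(1.54,1.61)$. At $\lambda_N$ we get $a=0.0616$, $b=0.6902$, and $d\approx0.00024$. Since $(y-d)(1-y)\approx0.214>a$, Corollary 1 confirms that the gain is admissible.

**Example 2 (The Margin Cannot Be Arbitrary).** Take two adjacent agents with $n=h=1$, $\tau=2$, and $(\alpha,\beta)=(0.01,0.02)$. Then $a=0.08$, $b=0.14$, $d=0.0004$, and $\gamma>0.039$, so the gain is in $\mathcal K$. Fix any offsets and noise radii, let the realized noises vanish, and take $x_{1,0}-x_{2,0}=(0,s)$ with $s>0$. The loss-free trajectory is as follows.

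| $k$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $(p_{1,k}-p_{2,k}-\Delta_1+\Delta_2)/s$ | 0 | 0.98 | 1.91 | 2.77 | 3.54 |
| $(v_{1,k}-v_{2,k})/s$ | 1 | 0.96 | 0.90 | 0.82 | 0.72 |
| $u_{2,k}/s=-u_{1,k}/s$ | 0.02 | 0.03 | 0.04 | 0.05 | 0.0551 |

In block 2, agent 1 predicts $u_{2,2}$ and $u_{2,3}$ correctly, but uses $\bar u_{2,4}=0.06s$. It therefore predicts a position error of $4.20245s$ at $k=5$, while the true value is $4.2049s$. Hence

$$
\lim_{s\to\infty}s^{-\psi}\big(P^{\rm req}_{1,2}-\bar P_{1,2}\big)=\chi\big(4.2049^\psi-4.20245^\psi\big)>0.
$$

For any fixed $\epsilon$, condition (9) fails and a link breaks once $s$ is large enough.

## V. Conclusion

The integrated design theorem of [1] follows from a two-line mode recursion, the identity (7), and an induction over transmission blocks. For a fixed, connected, undirected topology, the proof covers the full gain region and every margin that preserves the links. A finite such margin always exists for these gains, although in general it must depend on the initial state.

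## Appendix A: Proof of Proposition 1

The Laplacian is symmetric, so $\sum_iq_iF_{i,k}=-\lambda\sum_iq_i\hat x_{i,k}$. The mode therefore obeys (1) with noises of size $O(r_w)$ and, for $m\ge1$ and $0\le l<\tau$, with input

$$
u_{m\tau+l}=-\lambda\big[\alpha p_{(m-1)\tau}+(\beta+\alpha h(\tau+l))v_{(m-1)\tau}\big].
$$

Let $\langle\cdot\rangle$ denote the average over $0\le l<\tau$. The equally spaced points $t_l=(2l+1-\tau)/(2\tau)$ have $\langle t\rangle=0$ and $\langle t^2\rangle=\kappa$. In terms of them,

$$
U_l:=T^2u_{m\tau+l}=-a\zeta_{m-1}-(b+at_l)\eta_{m-1}.
$$

Summing (1) over block $m$ gives, up to $O(r_w)$,

$$
\eta_{m+1}=\eta_m+\langle U\rangle,\qquad p_{(m+1)\tau}=p_{m\tau}+\eta_m+\big\langle(\tfrac12-t)U\big\rangle.
$$

Adding half of the first equation to the second yields $\zeta_{m+1}=\zeta_m+\eta_{m+1}-\langle tU\rangle+O(r_w)$. Finally, $\langle U\rangle=-a\zeta_{m-1}-b\eta_{m-1}$ and $\langle tU\rangle=-\kappa a\,\eta_{m-1}$. ∎

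## Appendix B: Proof of Proposition 2

The condition $\varphi_1>0$ says that $d<1$. Then $b=2d+(1-d)y$, and so

$$
\gamma=y(2-y)+d-a-b.\tag{10}
$$

Since $b-2d=(1-d)y$ and $2-bd=(1-d)(2+2d-dy)$, we have $\varphi_3=(1-d)^2(|X|-|Y|)$, where

$$
X=(1+d)^2-y^2,\qquad Y=(1+d)(1+a+b)-y(2+2d-dy).
$$

By (10), $X-Y=(1+d)\gamma$. The condition $\varphi_2>0$ says that $X>0$, so $\varphi_3>0$ forces $\gamma>0$.

Now assume only that $d<1$ and $\gamma>0$. By (10), both sides of (7) expand to $z^4-2z^3+(1+a+b)z^2-bz+d$.

Suppose that $f(z)=0$ with $|z|\ge1$. If $z$ is real, then $z^2-z\ge0$, and (6) gives $f(z)\ge a>0$. So $z$ is not real, and by conjugation we may assume $\operatorname{Im}z>0$. Dividing (7) by $z^2$ gives

$$
\Big(z-y+\frac dz\Big)\Big(z-2+y+\frac1z\Big)=\gamma.
$$

The imaginary parts of the two factors are

$$
\big(1-d|z|^{-2}\big)\operatorname{Im}z>0\qquad\text{and}\qquad\big(1-|z|^{-2}\big)\operatorname{Im}z\ge0.
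$$

But the second factor equals $\gamma>0$ divided by the first, so its imaginary part is negative. This is a contradiction. ∎

## Appendix C: Proof of Theorem 1

Since $\mathcal G_c$ is connected, the vectors with zero coordinate sum have an orthonormal basis of Laplacian eigenvectors with positive eigenvalues. Each $x_{i,k}-x_{j,k}$ is thus a fixed linear combination of modes, and each mode is initially $O(E_0)$. It suffices to bound one mode.

In each spatial coordinate, (5) is a time-invariant linear system with state $Z_m=(\zeta_m,\eta_m,\zeta_{m-1},\eta_{m-1})$ and input $O(r_w)$. A nonzero eigenvalue $z$ gives a nonzero solution $z^m(\zeta,\eta)$ of the noise-free recursion, that is,

$$
(z^2-z)\zeta=(z^2+\kappa a)\eta,\qquad a\zeta=-(z^2-z+b)\eta.
$$

The determinant of this pair is $f(z)$, so $f(z)=0$. By Proposition 2, $|z|<1$.

The powers of the system matrix are therefore $O(\theta^m)$ for some $\theta\in(0,1)$, which we choose common to all modes. Since $Z_1=O(E_0+r_w)$, summing a geometric series gives $Z_m=O(\theta^mE_0+r_w)$. By (1)–(2), the mode is $O(\|Z_m\|+r_w)$ throughout block $m\ge1$, and $O(E_0+r_w)$ in block 0. This proves (8) with $\rho=\theta^{1/\tau}$. ∎

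## Appendix D: Proof of Theorem 2

(i) Suppose that all links hold in the blocks before $m$, which is vacuous for $m=0$. Then the agents have all the data needed for their inputs and powers in block $m$. The actual and loss-free trajectories therefore agree through that block. The largest distance from $p_{j,k}$ to a point of $\mathcal B[c,r]$ is $\|c-p_{j,k}\|+r$. Hence the links leaving $i$ hold in block $m$ exactly when $\bar P_{i,m}+\epsilon>P^{\rm req}_{i,m}$. Induction on $m$ gives both implications.

(ii) By (3), $\|p_{j,k}-\tilde c_{j,k}\|\le r_j(k-m^-\tau)$. The triangle inequality gives $P^{\rm req}_{i,m}\le\tilde P_{i,m}\le\bar P_{i,m}+\epsilon_0$.

(iii) Again by (3), $\|c_{i,k}-\tilde c_{j,k}\|\le\|p_{i,k}-p_{j,k}\|+r_i(\tau)+r_j(2\tau)$. By (8), the right side is bounded uniformly in time and in the noise sequence. So is $\tilde P_{i,m}$, and $\bar P_{i,m}\ge0$. ∎

## Appendix E: Proof of Corollary 1

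Necessity is part of Proposition 2. For sufficiency, first suppose that $d<1$ and $\gamma>0$ at some $\lambda$. Then $0\le d<y<1$, so $\varphi_1,\varphi_2>0$. In the notation of Appendix B, $0<X-Y=(1+d)\gamma<2(1-y)\le2X$. Thus $|Y|<X$ and $\varphi_3>0$.

It remains to pass the two inequalities from $\lambda_N$ to all $\lambda\in(0,\lambda_N]$. At $\lambda_N$ we have $a<(1-d)(1-y)<1$, so $d\le a/12$. Consequently,

$$
b\ge a/2>4d,\qquad 1-b=(1-d)(1-y)-d>a-d>0.
$$

Since $b$ is proportional to $\lambda$ and $d$ to $\lambda^2$, the inequalities $4d<b<1$ persist on $(0,\lambda_N]$. On this interval $b-2d$ and $\lambda(2-b)$ are positive and increasing, while $1-d$ is positive and nonincreasing. It follows that $1-y$ and

$$
\frac{y-d}{\lambda}=\frac b\lambda-\frac d{\lambda^2}\Big(\lambda+\frac{\lambda(2-b)}{1-d}\Big)
$$

are nonincreasing in $\lambda$. At $\lambda_N$ both are positive, and their product exceeds the constant $a/\lambda$. The same therefore holds on $(0,\lambda_N]$, which gives $\gamma>0$ there. ∎
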